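# The Effect of Normalizing by the Largest Observation on Wavelet Survival Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet density estimators are often built on the unit interval, and lifetimes can be brought there by dividing them by the largest observed time. Since this divisor stabilizes as the sample grows, it is tempting to treat it as a constant.

We determine when this is legitimate, for observations with bounded support or a rapidly decaying tail. Let $D_N$ measure the gap between the two largest observations relative to the wavelet grid, and let the scaling function be continuous. If $D_N\to0$ in probability, the estimator at a fixed time is asymptotically normal, has an i.i.d. representation, and can be bootstrapped. Otherwise all three properties fail at almost every time. When $D_N\to\infty$ and the tail is regular, the limit is a scale mixture of normal laws. For Lipschitz scaling functions, estimates at several times are then asymptotically independent exactly when the times are linearly independent over the rationals.

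We also show that when $D_N\to\infty$, bootstrap confidence bands of every level above $1-1/e$ are too wide by an explicit factor, equal to $\sqrt3$ for the histogram. Keeping the divisor fixed during resampling removes this factor. All results hold for uncensored data as well.

## 1 Introduction

In medical and reliability studies, a lifetime density must be estimated from a sample in which some lifetimes are known only to exceed a censoring time. Wavelet projections are convenient here because their coefficients are weighted sample means. To use a basis on $[0,1]$, however, one must first rescale the data.

Let $X_1,\dots,X_N$ be i.i.d. positive lifetimes with density $f$ and distribution function $F$. Let $T_1,\dots,T_N$ be i.i.d. positive censoring times with distribution function $G$, independent of the lifetimes. One observes $Y_i=\min(X_i,T_i)$ and $\delta_i=\mathbf 1\{X_i\le T_i\}$.

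Schnaidt Grez and Vidakovic [1] divide the data by $\tau=Y_{(N)}=\max_iY_i$. They then project onto periodized wavelets, with Kaplan–Meier weights, at the level
$$J=\lfloor\log_2N-\log_2\log N\rfloor.\tag{1}$$
They justify the divisor by its convergence to the endpoint of the support and treat it as fixed afterwards. Their argument for a normal limit uses the i.i.d. representation of Stute [2].

This paper asks whether the divisor can be treated as fixed. It determines the mesh $\tau2^{-J}$ of the grid. It also determines the position of a time $x$ within its cell, namely the fractional part $\{2^Jx/\tau\}$, which we call the *phase*. Stability of $\tau$ controls the mesh but need not control the phase. A single observation far from $x$ may therefore decide how the observations near $x$ are weighted.

Proposition 1 gives a necessary and sufficient condition for this effect to vanish. Propositions 2–4 describe the estimator and its bootstrap when the effect is strongest, and Proposition 5 gives a remedy.

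### 1.1 Overview of earlier work

For censored data, Antoniadis, Grégoire and Nason (1999) [3] and Li (2003) [4] studied the integrated squared error of wavelet estimators.

That the pointwise variance depends on the phase is known. Antoniadis, Grégoire and McKeague (1994) [5] encountered this in regression, and Giné and Nickl (2009) [6] accounted for it in their law of the logarithm.

Gumbel limits for the maximal error were obtained by Giné and Nickl (2010) [7] and Bull (2013) [8]. Chernozhukov, Chetverikov and Kato (2014) [9] justified multiplier bootstrap bands. In these distributional results the resolution may depend on the data, but the grid at each resolution is fixed.

Sensitivity to the position of the grid motivates the averaging methods of Scott (1985) [10] and Coifman and Donoho (1995) [11].

On the bootstrap, Hall and Kang (2001) [12] found that recomputing a plug-in kernel bandwidth in each resample brings no general first-order improvement. Bickel and Freedman (1981) [13] showed that the bootstrap fails for the sample maximum, which a resample retains with probability tending to $1-1/e$. We use their observation, and show that the failure spreads to local averages in the interior of the support.

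We know of no earlier distribution theory for a wavelet estimator whose grid is set by the sample maximum.

### 1.2 About the projection kernel

Throughout, $\phi$ is a real, compactly supported, orthonormal scaling function with $\int\phi=1$. It is either continuous or the Haar function $\mathbf 1_{[0,1)}$. After an integer shift, the smallest closed interval containing its support is $[0,L]$. Put
$$K(t,u)=\sum_k\phi(t-k)\phi(u-k),\qquad \kappa_\theta(u)=K(\theta,\theta+u),$$
$$v(\theta)=\|\kappa_\theta\|_2^2=\sum_k\phi(\theta-k)^2 .$$
The functions $\kappa_\theta$ are uniformly bounded, vanish outside $[-L,L]$, integrate to one, and are 1-periodic in $\theta$. Also $v\ge1/(2L)$ and $\int_0^1v=1$.

For the Haar function, $\kappa_\theta=\mathbf 1_{[-\theta,1-\theta)}$ when $0\le\theta<1$, and we use this formula for a limiting phase $\theta=1$ too. With this convention, $\theta\mapsto\kappa_\theta$ is always continuous from $[0,1]$ to $\mathbb L_2$. We write $\xi$ for a centered Gaussian process with
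$$\operatorname{Cov}(\xi(\theta),\xi(\theta'))=\langle\kappa_\theta,\kappa_{\theta'}\rangle .$$

**Lemma 1.** *If $\phi$ is continuous, then $v$ is not constant.*

This fact is mentioned in the introduction of [6]. For completeness, Appendix B proves it by adapting an argument of Feng and Käenmäki [14] on self-affine sets.

## 2 Survival density estimation with a data-dependent normalization

### 2.1 Problem statement, assumptions and definition of the estimator

Let $\hat G$ be the Kaplan–Meier estimator of $G$, and let $\phi^{per}_{Jk}(t)=2^{J/2}\sum_l\phi(2^J(t-l)-k)$. On the original time scale, the partial-data estimator of [1] with divisor $\tau$ is
$$\hat f_\tau(x)=\frac1\tau\sum_{k=0}^{2^J-1}\tilde c_{Jk}\,\phi^{per}_{Jk}(x/\tau),\qquad 
\tilde c_{Jk}=\frac1N\sum_{i:\,Y_i\le\tau}\frac{\delta_i\,\phi^{per}_{Jk}(Y_i/\tau)}{1-\hat G(Y_i-)},$$
for $x\le\tau$, and is zero beyond $\tau$. If $\omega=2^J/\tau$ and $L/\omega<x<\tau-L/\omega$, periodization plays no role, and
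$$\hat f_\tau(x)=\frac1N\sum_{i=1}^N\frac{\delta_i\,\omega K(\omega x,\omega Y_i)}{1-\hat G(Y_i-)}.\tag{2}$$

Our object is $\hat f=\hat f_{Y_{(N)}}$, for a deterministic sequence $J=J_N$. Its bootstrap version $\hat f^*$ applies the same procedure, including the normalization, to $N$ pairs drawn with replacement from the data.

Let $H$ be the distribution function of $Y$, with right endpoint $\tau_H\le\infty$. Define
$$Q(u)=\inf\{y:1-H(y)\le u\},\qquad b_N=Q(1/N),\qquad h_N=b_N2^{-J}.$$
The following conditions are assumed throughout.

- **(A1)** $G$ is continuous. The uncensored case $G\equiv0$ is allowed.
- **(A2)** $Q(su)/Q(u)\to1$ as $u\downarrow0$, for every $s>0$.
- **(A3)** $h_N\to0$ and $Nh_N\to\infty$.

Condition (A2) gives $Y_{(N)}/b_N\to1$ in probability. It holds whenever $\tau_H<\infty$, and also for exponential, gamma, Weibull, normal and lognormal tails.

Call $x\in(0,\tau_H)$ *regular* if $f$ is continuous and positive at $x$ and the bias is negligible:
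$$\varepsilon_N(x):=\sqrt{Nh_N}\sup_{1/2\le\omega h_N\le2}\Big|\int\omega K(\omega x,\omega y)f(y)\,dy-f(x)\Big|\to0 .$$
Under (1), a Hölder condition of any positive order at $x$ makes the bias negligible, because $b_N=N^{o(1)}$.

With $\sigma^2=f/(1-G)$, put
$$Z_N(x)=\frac{\sqrt{Nh_N}}{\sigma(x)}\big(\hat f(x)-f(x)\big),\qquad Z_N^*(x)=\frac{\sqrt{Nh_N}}{\sigma(x)}\big(\hat f^*(x)-\hat f(x)\big).$$
Let $\mu_N(x)$ be the law of $Z_N^*(x)$ given the data. Finally, define
$$D_N=2^J\Big(\frac1{Y_{(N-1)}}-\frac1{Y_{(N)}}\Big).$$
If the largest observation is removed, the grid at $x$ moves by $xD_N$ cells. All limits of $D_N$ are in probability.

### 2.2 Statistical properties of the estimator

#### 2.2.1 When the normalization can be ignored

**Proposition 1.** *Let $\phi$ be continuous. Consider the following properties of a regular point $x$.*

- *(a) There are constants $\alpha_N$ and $s_N>0$ such that $(\hat f(x)-\alpha_N)/s_N$ converges in law to $\mathcal N(0,1)$.*
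- *(b) There are nonrandom functions $g_N$ such that $Z_N(x)=\sum_{i=1}^Ng_N(Y_i,\delta_i)+o_P(1)$.*
- *(c) The bounded Lipschitz distance between $\mu_N(x)$ and the law of $Z_N(x)$ tends to zero in probability.*

*If $D_N\to0$, all three hold at every regular point. Otherwise, all three fail at Lebesgue-almost every regular point.*

*Moreover, if $2^J\asymp N^a(\log N)^c$ with $a>0$, then*
$$D_N\to0\iff\tau_H<\infty\ \text{ and }\ 2^J(\tau_H-b_N)\to0.\tag{3}$$

The proof is given in Appendix C.

**Remarks**

(i) With unbounded support and polynomial resolution, the normalization is never negligible.

(ii) Under (1), condition (3) reads $\tau_H-b_N=o(\log N/N)$. Proposition 3 of [1] assumes $1-F\sim c(1-G)^\beta$ at a finite endpoint. For bounded $f$, this gives $1-H(\tau_H-u)=O(u^{1+1/\beta})$, so the condition fails. Under that tail assumption, $\hat f(x)$ has no normal limit at almost any regular time, whatever the deterministic centering and scaling.

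(iii) The statements concern a fixed time on the original scale. At a fixed point of the normalized interval the phase is deterministic, but the time at which $f$ is being estimated is random.

#### 2.2.2 Limiting distribution

The opposite regime is described by the following condition.

- **(A4)** $D_N\to\infty$. Near $\tau_H$, the variable $Y$ has a positive continuous density $f_Y$, and $y^2f_Y(y)$ is monotone.

**Proposition 2.** *Assume (A4), and let $x_1,\dots,x_d$ be distinct regular points. Let $(\Theta_1,\dots,\Theta_d)$ be uniform on the compact group*
$$\mathbb G=\overline{\{(tx_1,\dots,tx_d)\bmod1:t\in\mathbb R\}},$$
*and let $\zeta_1,\dots,\zeta_d$ be i.i.d. standard normal variables independent of it. Then*
$$\big(Z_N(x_j)\big)_{j\le d}\ \xrightarrow{\ \mathbb D\ }\ \big(\sqrt{v(\Theta_j)}\,\zeta_j\big)_{j\le d}.$$
*Each $\Theta_j$ is uniform on $[0,1]$, and each marginal limit is normal only for the Haar function. If $\phi$ is Lipschitz, the coordinates of the limit are independent if and only if $x_1,\dots,x_d$ are linearly independent over $\mathbb Q$.*

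The proof is given in Appendix D.

**Remarks**

(i) For Lipschitz $\phi$, the estimates at times $1$ and $2$ remain dependent, although their windows are eventually disjoint. Those at $1$, $\sqrt2$ and $1+\sqrt2$ become pairwise independent, but not jointly independent.

(ii) The marginal limit has variance one and fourth cumulant $3\int_0^1(v-1)^2$. When $v$ is nearly flat, the departure from normality will be hard to see in a Q–Q plot.

### 2.3 Statistical properties of the bootstrap

#### 2.3.1 Limiting distribution

Put $p_k=(1-e^{-1})e^{-k}$ for $k\ge0$, and
$$\gamma=\int\Big(\int\phi(t)\phi(t+u)\,dt\Big)^2du.$$

**Proposition 3.** *Assume (A4), and let $U_0,U_1,\dots$ be i.i.d. uniform on $[0,1]$ and independent of $\xi$. At every regular point, $\mu_N(x)$ converges in law, as a random probability measure, to*
$$\mu=\sum_{k\ge0}p_k\,\mathcal N\big(\xi(U_k)-\xi(U_0),\,v(U_k)\big).$$
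*This measure is not deterministic, so the bootstrap is inconsistent. Its expected second moment is $1+2(1-\gamma)/e>1$.*

The proof is given in Appendix D.

**Remark.** For the Haar function, $\gamma=2/3$. The histogram with $2^J$ equal bins on $[0,Y_{(N)}]$ is thus asymptotically normal, yet its bootstrap is inconsistent.

#### 2.3.2 Confidence bands

Let $I\subset(0,\tau_H)$ be a compact interval of positive length. Let $q_N(p)$ be the $p$-quantile of $\sup_I|\hat f-f|$, and $q_N^*(p)$ the conditional $p$-quantile of $\sup_I|\hat f^*-\hat f|$. The bootstrap band of nominal level $p$ is $\hat f\pm q_N^*(p)$. Define
$$\ell_N=\sqrt{2\log(1/h_N)},\qquad r(\theta,\theta')=v(\theta')+\|\kappa_{\theta'}-\kappa_\theta\|_2^2,$$
$$v_0=\max_{[0,1]}v,\qquad v_1=\max_{[0,1]^2}r .$$

**Proposition 4.** *Suppose that:*

- *(i) $f$ is continuous and positive on a neighborhood of $I$;*
- *(ii) $Nh_N/\ell_N^2\to\infty$ and $\sup_I\varepsilon_N=o(\ell_N)$;*
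- *(iii) $D_N\to\infty$.*

*Then $v_1>v_0$, and*
$$\frac{q_N^*(p)}{q_N(p)}\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}1,&0<p<1-e^{-1},\\ \sqrt{v_1/v_0},&1-e^{-1}<p<1.\end{cases}$$
*In the second case, the band covers $f$ on $I$ with probability tending to one. For the Haar function, $\sqrt{v_1/v_0}=\sqrt3$.*

The proof is given in Appendix E.

**Remark.** The factor depends only on $\phi$. It is the same for a 90% band and a 99% band, and for all lifetime and censoring laws satisfying the conditions.

#### 2.3.3 A correction

**Proposition 5.** *Whatever the behavior of $D_N$, at every regular point*
$$Z_N(x)\big/\sqrt{v(2^Jx/Y_{(N)})}\ \xrightarrow{\ \mathbb D\ }\ \mathcal N(0,1).$$
*Suppose now that every resample is divided by the original $Y_{(N)}$. If $t_p^*$ is the conditional $p$-quantile of $\hat f^*(x)-\hat f(x)$, then*
$$\mathbb P\big(\hat f(x)-f(x)\le t_p^*\big)\to p,\qquad 0<p<1.$$
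*Under conditions (i) and (ii) of Proposition 4, also $q_N^*(p)/q_N(p)\to1$ in probability for every $p\in(0,1)$.*

The proof is given in Appendix E.

## 3 Examples

The orders below follow from formulas (4) and (10) of the appendix.

1. **Finite endpoint.** If $1-H(\tau_H-u)\sim cu^\alpha$, then $D_N$ is of order $2^JN^{-1/\alpha}$. Under (1), $D_N\to0$ exactly when $\alpha\le1$. This covers uniform censoring that ends inside the support of $X$. It excludes uniform lifetimes and censoring times on a common interval, for which $\alpha=2$. If $2^J\asymp N^{1/(2s+1)}$, the condition becomes $\alpha<2s+1$.

2. **Exponential lifetimes and censoring.** Here $D_N$ is of order $2^J/(\log N)^2$, and (A4) holds at every polynomial resolution.

3. **The simulation designs of [1].** These are normal mixtures, which we restrict to the positive axis, with exponential censoring. The hazard rate of $Y$ grows linearly and $y^2f_Y(y)$ eventually decreases. Under (1), $D_N$ is of order $N/(\log N)^{5/2}$ and $Nh_N\asymp(\log N)^{3/2}$. Propositions 2–4 therefore apply to all five designs.

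## 4 Conclusions and discussion

Stability of the sample maximum does not justify treating it as a constant. Its fluctuations must be small relative to the wavelet grid. When they are not, the usual distribution theory fails even in the interior of the support. In practice, the divisor should be computed once and held fixed during resampling, and standard errors should use the observed phase.

Our results are asymptotic and concern linear estimators. They do not cover polynomial tails of $Y$, for which the mesh itself stays random. For the corrected bands we have proved that the width is right to first order, but not that the coverage is exact.

## Appendix A. Derivation of a Poisson representation

In the appendices we write $h=h_N$, $\ell=\ell_N$ and $\chi(t)=e^{2\pi it}$. Constants $C$ do not depend on $N$.

### A.1 The largest observations

Put $\Gamma_{N,k}=N(1-H(Y_{(N-k)}))$. Since $H$ is continuous, almost surely
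$$\omega_{N,k}:=2^J/Y_{(N-k)}=w_N(\Gamma_{N,k}),\qquad w_N(s)=2^J/Q(s/N).\tag{4}$$
The function $w_N$ is nondecreasing, $w_N(1)=1/h$, and $D_N=\omega_{N,1}-\omega_{N,0}$.

The $\Gamma_{N,k}$ are rescaled uniform order statistics. By Scheffé's lemma, $(\Gamma_{N,0},\dots,\Gamma_{N,m})$ converges in total variation to the law with density $e^{-s_m}$ on $0<s_0<\dots<s_m$. Hence (A2) gives $h\omega_{N,k}\to1$ in probability for each $k$.

For $\lambda\in\{0,\infty\}$,
$$D_N\to\lambda\iff w_N(s')-w_N(s)\to\lambda\quad\text{for all }0<s<s'.\tag{5}$$
For the forward implications, note that $[\Gamma_{N,0},\Gamma_{N,1}]$ contains $[s,s']$ with positive limiting probability, and is contained in it with positive limiting probability. For the converses, with probability arbitrarily close to one this random interval lies in a fixed compact subset of $(0,\infty)$ and contains one of finitely many fixed intervals.

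### A.2 Separating the largest observations from the local data

Fix a compact interval $I\subset(0,\tau_H)$ containing the points under study, and fix $t_0\in(\max I,\tau_H)$. Let
$$\Omega_N=\{\omega:1/2\le\omega h\le2,\ 2^J/\omega>t_0\}.$$
For large $N$, we have $1/h\in\Omega_N$, and (2) holds for $x\in I$ and $\omega\in\Omega_N$.

Extend the data to an infinite i.i.d. sequence. Draw an infinite sequence of uniform indices from $\{1,\dots,N\}$, of which the first $N$ form the resample. Take independent Poisson variables $N'$ and $N''$ of mean $N$.

For $i\le N$, let $m_i$ count the occurrences of $i$ among the first $N''$ draws. For $i>N$, let the $m_i$ be independent Poisson(1) variables. Then all the $m_i$ are i.i.d. Poisson(1), independent of the σ-field $\mathcal F$ generated by the extended data and $N'$. Thus
$$\Pi=\{(Y_i,\delta_i,m_i):i\le N'\}$$
is a Poisson process.

For $x\in I$ and $\omega\in\Omega_N$, define
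$$a_{x,\omega}(y)=\sqrt{\frac hN}\,\frac{\omega K(\omega x,\omega y)}{\sigma(x)(1-G(y))},$$
$$A(x,\omega)=\sum_{i\le N'}\delta_ia_{x,\omega}(Y_i)-N\!\int a_{x,\omega}(1-G)f,$$
$$B(x,\omega)=\sum_{i\le N'}(m_i-1)\delta_ia_{x,\omega}(Y_i).$$
At a regular point,
$$|a_{x,\omega}(y)|\le C(Nh)^{-1/2}\,\mathbf 1\{|y-x|\le2Lh\}.\tag{6}$$
If $h\omega\to1$ and $h\omega'\to1$, then
$$N\int a_{x,\omega}a_{x,\omega'}(1-G)f=\langle\kappa_{\{\omega x\}},\kappa_{\{\omega'x\}}\rangle+o(1).\tag{7}$$
To obtain (7), substitute $y=x+hu$. Then use the continuity of $\sigma$ at $x$, and the fact that dilations converge to the identity uniformly on the compact set $\{\kappa_\theta\}\subset\mathbb L_2$. Under condition (i) of Proposition 4, both (6) and (7) hold uniformly on $I$.

List the points of $\Pi$ with $Y_i>t_0$ in decreasing order, starting at rank $0$. Let $\omega_k$ be $2^J$ divided by the time of rank $k$. If this point does not exist, or the result lies outside $\Omega_N$, put $\omega_k=1/h$. Let $\nu$ be the first rank with a positive mark $m_i$, giving fresh Poisson(1) marks to missing ranks.

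For large $N$, the processes $A$ and $B$ involve only points below $t_0$. Therefore:

- $((\omega_k)_k,\nu)$ is independent of $(A,B)$;
- given $\mathcal F$, the rank $\nu$ has law $(p_k)$ and is independent of $B$.

**Lemma 2.** *For each $k$, $\mathbb P(\omega_k=\omega_{N,k})\to1$. At a regular point,*
$$Z_N(x)=A(x,\omega_0)+o_P(1),$$
$$Z_N^*(x)=B(x,\omega_\nu)+A(x,\omega_\nu)-A(x,\omega_0)+o_P(1).$$
*Under conditions (i) and (ii) of Proposition 4, these hold uniformly on $I$ with errors $o_P(\ell)$. If the resamples keep the original divisor, they hold with $\nu$ replaced by $0$.*

*Proof.* Both $|N'-N|$ and $|N''-N|$ are $O_P(\sqrt N)$. Fix $k$. By exchangeability, with probability tending to one, the largest $k+1$ of the first $\max(N,N')$ observations have indices at most $\min(N,N')$. With probability tending to one, none of them is selected by a draw numbered between $N$ and $N''$. Together with A.1, this proves the first assertion. Since $\nu$ is tight, it also gives $\mathbb P(\omega_\nu=2^J/Y^*_{(N)})\to1$.

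Three errors remain, and we bound each uniformly in $\omega\in\Omega_N$.

*Weights.* Since $H(t_0)<1$, both $\hat G$ and its bootstrap version are uniformly within $O_P(N^{-1/2})$ of $G$ on $[0,t_0]$ [15, 16]. The window in (6) contains on average $O(Nh)$ uncensored points of the sample and of the resample. Replacing the estimated weights by the true ones therefore changes the standardized sums by $O_P(\sqrt h)$.

*Sample sizes.* Passing to $N'$ and $N''$ adds or removes on average $O(\sqrt N h)$ uncensored points in the window, counted with multiplicity. By (6), this also costs $O_P(\sqrt h)$.

*Bias.* The centering term of $A$ differs from $\sqrt{Nh}f(x)/\sigma(x)$ by at most $\varepsilon_N(x)/\sigma(x)$.

For the uniform statement, cover the windows by $O(1/h)$ cells of length $h$. Each window meets a bounded number of cells. Given $N'$ and $N''$, each count above in a given cell is a sum $S$ of $n$ independent terms with $\mathbb Ee^S\le e^{Cnh}$, where $n$ is $N$, $|N'-N|$ or $|N''-N|$. For counts of bootstrap draws, this holds conditionally on the data, once the original cell counts have been bounded by $CNh$. Markov's inequality gives
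$$\mathbb P(S>Cnh+\ell^2)\le h^2.$$
By a union bound, the first two errors are uniformly $O_P(\sqrt h+\ell^2/\sqrt{Nh})=o_P(\ell)$. The third is $o(\ell)$ by assumption. ∎

### A.3 Limits along subsequences

**Lemma 3.** *Let $x_1,\dots,x_d$ be distinct regular points. Suppose that, along a subsequence, the phases $(\{x_j\omega_{N,k}\})_{j\le d,\,k\ge0}$ converge in law to $(\Theta_{jk})$. Let $\xi_1,\dots,\xi_d$ be independent copies of $\xi$, independent of these phases. Along that subsequence, in law,*
$$(Z_N(x_j))_j\to(\xi_j(\Theta_{j0}))_j,$$
$$\mu_N(x_j)\to\sum_kp_k\,\mathcal N\big(\xi_j(\Theta_{jk})-\xi_j(\Theta_{j0}),\,v(\Theta_{jk})\big).$$

By compactness, every subsequence has a further subsequence satisfying the hypothesis.

*Proof.* Condition on the $\omega_k$. Any finite family of the $A(x_j,\omega_k)$ consists of centered Poisson sums whose jumps tend uniformly to zero, by (6). Their covariances at one point are given by (7), and sums at different points are eventually independent. The central limit theorem gives joint convergence of the phases and these sums to $(\Theta_{jk},\xi_j(\Theta_{jk}))$. Lemma 2 now yields the first assertion.

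Given $\mathcal F$, the variable $B(x,\omega_k)$ is a linear combination of i.i.d. centered variables with uniformly small coefficients. Its variance is
$$\sum_{i\le N'}\delta_ia_{x,\omega_k}(Y_i)^2=v(x\omega_k)+o_P(1).$$
Indeed, given $\omega_k$, the left side has the mean described by (7) and variance $O(1/(Nh))$.

By Lyapunov's theorem and Lemma 2, $\mu_N(x)$ is within bounded Lipschitz distance $o_P(1)$ of
$$\sum_kp_k\,\mathcal N\big(A(x,\omega_k)-A(x,\omega_0),\,v(x\omega_k)\big).\tag{8}$$
Truncating the sum and using the joint convergence proves the second assertion. ∎

## Appendix B. Proof of Lemma 1

Write $\phi(t)=\sum_{k=0}^Lc_k\phi(2t-k)$, where $c_0c_L\ne0$, and put $c(z)=\sum_kc_kz^k$. Orthonormality gives
$$c(z)c(1/z)+c(-z)c(-1/z)=4,$$
so $c(z)$ and $c(-z)$ are coprime. For $t\in[0,1]$, the vector $\Phi(t)=(\phi(t+i))_{0\le i<L}$ satisfies $\Phi(t/2)=M\Phi(t)$, where $M=(c_{2i-j})_{0\le i,j<L}$.

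The matrix $M$ is invertible. Indeed, suppose $My=0$ and put $y(z)=\sum_jy_jz^j$. Then $c(z)y(z)$ has no even powers, so $c(z)y(z)=-c(-z)y(-z)$. Thus $c(-z)$ divides $y(z)$, whose degree is less than $L$. This forces $y=0$.

Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^L$ that vanish on $\Phi([0,1])$. The map $q\mapsto q\circ M$ sends $\mathcal Q$ injectively into itself, and so is bijective.

If $v$ is constant, then $|y|^2-1\in\mathcal Q$. Hence $|M^{-n}\Phi(t)|=1$ for all $n$ and $t$. The maps $M^{-n}$ are then uniformly bounded on the span of $\Phi([0,1])$, and
$$|\Phi(t)-\Phi(0)|=\big|M^{-n}\big(\Phi(2^{-n}t)-\Phi(0)\big)\big|\to0.$$
So $\phi$ is constant on each $[i,i+1]$. Being continuous and compactly supported, it vanishes identically, a contradiction. ∎

## Appendix C. Proof of Proposition 1

**Sufficiency.** Suppose $D_N\to0$. By (4) and (5), $\omega_k-1/h\to0$ in probability for each $k$. Since $\theta\mapsto\kappa_\theta$ is continuous and periodic, (7) gives
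$$A(x,\omega_k)-A(x,1/h)=o_P(1).$$
Hence $Z_N(x)=A(x,1/h)+o_P(1)$. Replacing $N'$ by $N$, as in Lemma 2, gives (b). The central limit theorem gives $Z_N(x)/\sqrt{v(x/h)}\to\mathcal N(0,1)$, which is (a). The mixture (8) is within $o_P(1)$ of $\mathcal N(0,v(x/h))$, which gives (c).

**Necessity, first step.** We show that each of (a), (b) and (c) implies
$$v(x\omega_{N,1})-v(x\omega_{N,0})\xrightarrow{\ \mathbb P\ }0.\tag{9}$$
Take a subsequence along which the phases at $x$ converge to $(\Theta_k)$. It suffices to prove that $v(\Theta_1)=v(\Theta_0)$ almost surely. By Lemma 3, $Z_N(x)$ converges to $\sqrt{v(\Theta_0)}\,\zeta$, with $\zeta$ an independent standard normal variable.

Under (a), this limit is normal by the convergence of types theorem.

Under (b), it is infinitely divisible, being a limit of sums of $N$ i.i.d. terms. A non-normal infinitely divisible variable $W$ has $\mathbb Ee^{\alpha|W|\log|W|}=\infty$ for some $\alpha>0$ [17, Theorem 26.1]. Our limit has sub-Gaussian tails because $v$ is bounded, so it is again normal.

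In both cases the fourth cumulant $3\operatorname{Var}v(\Theta_0)$ vanishes, and $v(\Theta_0)$ equals a constant $c$. By the total variation convergence in A.1, $v(xw_N(s))\to c$ in measure with respect to $e^{-s}ds$. The same then holds with respect to $se^{-s}ds$, the limit law of $\Gamma_{N,1}$. Therefore $v(\Theta_1)=c$.

Under (c), the random measure in Lemma 3 is deterministic. So is its second moment,
$$\sum_kp_k\big[(\xi(\Theta_k)-\xi(\Theta_0))^2+v(\Theta_k)\big].$$
Given the phases, this quantity has variance
$$2\sum_{k,l}p_kp_l\langle\kappa_{\Theta_k}-\kappa_{\Theta_0},\kappa_{\Theta_l}-\kappa_{\Theta_0}\rangle^2\ \ge\ 2p_1^2\|\kappa_{\Theta_1}-\kappa_{\Theta_0}\|_2^4 .$$
Hence $\kappa_{\Theta_1}=\kappa_{\Theta_0}$ almost surely, and (9) follows.

**Necessity, second step.** The set of $x$ satisfying (9) is Borel. Suppose it contains a bounded Borel set $E$ of positive measure. We show that $D_N\to0$.

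By Lemma 1, $v$ has a nonzero Fourier coefficient $\hat v(n)$ with $n\ne0$. If $\omega\to\infty$ and $\omega'/\omega\to1$, then
$$\int_E[v(x\omega')-v(x\omega)]\chi(-nx\omega)\,dx=\hat v(n)\int_E[\chi(nx(\omega'-\omega))-1]\,dx+o(1).$$
For trigonometric polynomials this follows from the Riemann–Lebesgue lemma, because $|m\omega'-n\omega|\to\infty$ whenever $m\ne n$. It extends to $v$ by uniform approximation.

Apply this with $\omega=\omega_{N,0}$ and $\omega'=\omega_{N,1}$. The left side tends to zero in mean, by (9) and dominated convergence. Consequently,
$$\int_E\big(1-\cos(2\pi nxD_N)\big)\,dx\xrightarrow{\ \mathbb P\ }0 .$$
As a function of $D_N$, this integral is continuous, vanishes only at zero, and tends to $|E|$ at infinity. Therefore $D_N\to0$.

**Proof of (3).** If $D_N\to0$, then (5) with $s=1/2$ and $s'=1$ gives $1/b_N-1/b_{2N}=o(2^{-J})$. Summing over $N,2N,4N,\dots$ and using the polynomial growth of $2^J$, we get
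$$1/b_N-1/\tau_H=o(2^{-J}).$$
If $\tau_H=\infty$, this says $1/h\to0$, contrary to (A3). So $\tau_H<\infty$ and $2^J(\tau_H-b_N)\to0$.

Conversely, suppose these two conditions hold. We have $Q(s/N)\ge b_{\lfloor N/s\rfloor}$ and $2^{J_N}\asymp2^{J_{\lfloor N/s\rfloor}}$. Hence $w_N(s)-2^J/\tau_H\to0$ for each $s>0$, and (5) applies. ∎

## Appendix D. Proofs of Propositions 2 and 3

**Equidistribution of the phases.** Under (A4), the derivative
$$w_N'(s)=\frac{2^J}{N\,Q(s/N)^2f_Y(Q(s/N))}\tag{10}$$
is monotone on each compact subinterval of $(0,\infty)$, for large $N$. Its infimum on $[a,b]$ is therefore at least the smaller of its averages on $[a/2,a]$ and $[b,2b]$. Both averages tend to infinity by (5). Van der Corput's first-derivative estimate now gives, for $\lambda\ne0$,
$$\Big|\int_a^b\chi(\lambda w_N(s))\,ds\Big|\le\frac{C}{|\lambda|\inf_{[a,b]}w_N'}\to0.$$

Approximate the limiting density of $(\Gamma_{N,0},\dots,\Gamma_{N,m})$ in $\mathbb L_1$ by step functions on boxes. The integral over each box factorizes, so
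$$\mathbb E\prod_{k=0}^m\chi(\lambda_k\omega_{N,k})\to0\quad\text{unless }\lambda_0=\dots=\lambda_m=0.$$

Take $\lambda_k=\sum_jn_{jk}x_j$ with integers $n_{jk}$. The character indexed by $(n_j)$ is trivial on $\mathbb G$ exactly when $\sum_jn_jx_j=0$. Hence the vectors $(\{x_j\omega_{N,k}\})_j$, for $k\ge0$, converge to independent uniform elements of $\mathbb G$. Each coordinate is uniform because $x_j\ne0$, so convergence on the torus gives convergence in $[0,1]^d$. Lemma 3 now gives the limits in both propositions.

**Remaining claims of Proposition 2.** The marginal limit has fourth cumulant $3\int_0^1(v-1)^2$. This is positive for continuous $\phi$ by Lemma 1, whereas $v\equiv1$ for the Haar function.

If the $x_j$ are rationally independent, $\mathbb G$ is the whole torus and the limit has independent coordinates.

Conversely, suppose the coordinates are independent. Their mixed even moments factorize, so the bounded variables $v(\Theta_j)$ are independent. Their joint support is then the cube $[\min v,\max v]^d$, which has positive volume. If the $x_j$ were rationally dependent, $\mathbb G$ would be a compact null set. Its image under the Lipschitz map $(\theta_j)\mapsto(v(\theta_j))$ would be a compact null set containing this cube, which is impossible.

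**Remaining claims of Proposition 3.** The continuous map $\theta\mapsto\kappa_\theta$ is not constant, by Lemma 1 or by inspection in the Haar case. So $\kappa_{U_1}\ne\kappa_{U_0}$ with positive probability. The conditional variance computed in Appendix C then shows that $\mu$ is not deterministic.

Finally, $\mathbb Ev(U_0)=1$ and $\mathbb E\kappa_{U_0}(u)=\int\phi(t)\phi(t+u)\,dt$. Thus, for $k\ge1$,
$$\mathbb E\big(\xi(U_k)-\xi(U_0)\big)^2=\mathbb E\|\kappa_{U_k}-\kappa_{U_0}\|_2^2=2(1-\gamma)>0.$$
Since $\sum_{k\ge1}p_k=1/e$, the formula for the second moment follows. ∎

## Appendix E. Proofs of Propositions 4 and 5

Fix a compact interval $I'\subset I$ of positive length. Take deterministic $\omega,\omega'\in\Omega_N$ with $h\omega\to1$, $h\omega'\to1$ and $\omega'-\omega\to\infty$. Put
$$S(x)=B(x,\omega')+A(x,\omega')-A(x,\omega).$$
We first prove that
$$\ell^{-1}\sup_{I'}|S|\xrightarrow{\ \mathbb P\ }\sqrt{v_1}.\tag{11}$$

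**Tail at one point.** The variable $S(x)$ is the centered sum over $\Pi$ of $\delta\,(m\,a_{x,\omega'}(y)-a_{x,\omega}(y))$. By (7), its variance is $r_x+o(1)$, where
$$r_x=r(\{\omega x\},\{\omega'x\})\in[1/(2L),v_1].$$
The exponential formula for Poisson sums, together with (6), gives for each fixed real $\lambda$
$$\log\mathbb Ee^{\lambda\ell S(x)}=\tfrac12\lambda^2\ell^2\operatorname{Var}S(x)+O\big(\ell^3/\sqrt{Nh}\big)=\tfrac12\lambda^2\ell^2r_x+o(\ell^2),\tag{12}$$
uniformly in $x$.

Apply the Gärtner–Ellis theorem [18, Theorem 2.3.6], with speed $\ell^2$, along any sequence of points for which $r_x$ converges. For each $c>0$ we obtain, uniformly in $x$,
$$\mathbb P(|S(x)|>c\ell)=h^{c^2/r_x+o(1)}.\tag{13}$$

**Lower bound.** For integers $(n,n')\ne(0,0)$, we have $|n\omega+n'\omega'|\to\infty$. This follows from $\omega'/\omega\to1$ when $n+n'\ne0$, and from $\omega'-\omega\to\infty$ otherwise. So for $x$ uniform on $I'$, the pair $(\{\omega x\},\{\omega'x\})$ is asymptotically uniform on the square.

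Take $c^2<r_0<v_1$. The set $\{x\in I':r_x>r_0\}$ then has measure bounded away from zero. It contains at least $c'/h$ points at mutual distances at least $5Lh$, for some $c'>0$. By (6), the values of $S$ at these points are independent. By (13),
$$\mathbb P\Big(\sup_{I'}|S|\le c\ell\Big)\le\exp\big(-c'h^{-1+c^2/r_0+o(1)}\big)\to0.$$

**Upper bound.** Expanding the kernel gives
$$\sigma(x)S(x)=\sum_k\phi(\omega'x-k)\eta_k'-\sum_k\phi(\omega x-k)\eta_k .$$
Here $\eta_k$ and $\eta_k'$ are centered Poisson sums of bounded variance, and they satisfy the first equality in (12). Only $O(1/h)$ of them occur, so their largest absolute value is $O_P(\ell)$. At each $x$, a bounded number of terms are nonzero.

Fix $\epsilon>0$. Partition $I'$ into $O(1/(\epsilon h))$ intervals of length at most $\epsilon h$, on each of which $\lfloor\omega x\rfloor$ and $\lfloor\omega'x\rfloor$ are constant. The function $\phi$ is uniformly continuous on each $[j,j+1)$, and $1/\sigma$ is uniformly continuous on $I$. Hence the largest oscillation of $S$ over these intervals is at most
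$$(\rho(\epsilon)+o(1))\max_k(|\eta_k|+|\eta_k'|),$$
where $\rho(\epsilon)\to0$ as $\epsilon\to0$.

Choose one point in each interval. If $c^2>v_1$, then (13) and a union bound show that $|S|\le c\ell$ at all these points, with probability tending to one. Letting $\epsilon\to0$ proves (11).

The same proof, with one phase and variance function $v$, gives
$$\ell^{-1}\sup_{I'}|A(\cdot,\omega)|\xrightarrow{\ \mathbb P\ }\sqrt{v_0},\qquad \ell^{-1}\sup_{I'}|B(\cdot,\omega)|\xrightarrow{\ \mathbb P\ }\sqrt{v_0}.\tag{14}$$

**Conclusion for Proposition 4.** Since $((\omega_k)_k,\nu)$ is independent of $(A,B)$, we may apply (11) and (14) conditionally on it. On $\{\nu\ge1\}$, we have $\omega_\nu-\omega_0\ge D_N$ outside an event of vanishing probability, so (11) applies. On $\{\nu=0\}$, the representation of $Z_N^*$ reduces to $B(\cdot,\omega_0)$.

Put $c_N=\ell\,(Nh)^{-1/2}\max_I\sigma$. Use Lemma 2, and cut $I$ into finitely many intervals on which $\sigma$ is nearly constant. This gives
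$$c_N^{-1}\sup_I|\hat f-f|=\sqrt{v_0}+o_P(1),$$
$$c_N^{-1}\sup_I|\hat f^*-\hat f|=\sqrt{v_0}\,\mathbf 1\{\nu=0\}+\sqrt{v_1}\,\mathbf 1\{\nu\ge1\}+o_P(1).$$
Since $\mathbb P(\nu=0\mid\mathcal F)=1-e^{-1}$, the limits of the quantile ratio follow.

To see that $v_1>v_0$, take $\theta'$ maximizing $v$ and any $\theta$ with $\kappa_\theta\ne\kappa_{\theta'}$. The coverage statement follows from this strict inequality. For the Haar function, $r(\theta,\theta')=1+2|\theta-\theta'|$, so $v_0=1$ and $v_1=3$. ∎

**Conclusion for Proposition 5.** Conditionally on $\omega_0$, the central limit theorem and (7) give
$$A(x,\omega_0)/\sqrt{v(x\omega_0)}\to\mathcal N(0,1).$$
With Lemma 2, this is the first assertion.

If the resamples keep the original divisor, then $Z_N^*(x)=B(x,\omega_0)+o_P(1)$. By the proof of Lemma 3, its conditional law is within $o_P(1)$ of $\mathcal N(0,v(x\omega_0))$. Its conditional $p$-quantile is therefore $z_p\sqrt{v(x\omega_0)}+o_P(1)$, where $z_p$ is the standard normal quantile. This proves the second assertion. The last follows from (14) and the uniform part of Lemma 2. ∎
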